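# Inescapable Regions of Local Minima in Deep and Wide Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural network with one layer as wide as the training set has no suboptimal basin, provided that the widths never increase after that layer. We show that this pyramid condition cannot be removed. In a sigmoid regression network, a bottleneck followed by a sufficiently larger last hidden layer creates suboptimal local minima surrounded by a barrier, however wide and deep the earlier layers are. These minima exist for all distinct inputs and all sufficiently spread-out targets. For random targets, their mean squared error stays bounded away from zero as the data set grows. With vector outputs, an expansion by a single neuron can suffice. We also determine exactly which regression architectures admit a non-increasing path to a global minimum from almost every point, for all targets and all analytic sigmoidal activations. For $N$ inputs in general position, they are the architectures with a layer of width at least $N-1$ followed by a pyramid.

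## I. Introduction

A local minimum need not obstruct descent permanently. It may lie on a plateau that leads, at constant loss, to a point where the loss falls again. The serious obstruction is a minimum that can be left only by going uphill. A basic aim of the study of loss surfaces is to find the architectures that exclude such minima.

Petzka and Sminchisescu [1] constructed suboptimal local minima in arbitrarily wide sigmoid networks, all of the escapable kind. They raised the possibility that sufficiently wide deep networks always admit a descending path to a global minimum from almost every point. They proved this when a layer as wide as the data set is followed by layers of non-increasing width. The same pyramid condition runs through the literature on wide fully connected networks [2, 4, 5, 6, 8]. It looks like an artifact of the proofs, because it can be violated simply by adding neurons.

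We show that it is not an artifact. A wide layer lets the representation of each sample at a later bottleneck move freely. A sample can nevertheless be stuck at a local extremum of the function computed by the remaining layers. Those layers could release it by raising the maximum or lowering the minimum. We construct sigmoid networks with so many interlocking extrema that every change which helps one stuck sample harms another.

This has three consequences.

- Width in front of a bottleneck does not protect the loss surface, even for typical targets.
- Adding one neuron can turn a loss surface without suboptimal basins into one that has them.
- Over the class of activations considered in [1], a wide layer followed by a pyramid is necessary as well as sufficient. Neither depth nor parameter count can replace it. This last result uses a separate construction.

## II. Related Work

The positive results go back to Gori and Tesi [2] for linearly independent inputs and to Poston et al. [3] for one wide hidden layer; see also Venturi et al. [7]. Nguyen and Hein [4] treated nondegenerate critical points of deep networks. Suboptimal basins or valleys were then excluded by Petzka and Sminchisescu [1], Nguyen [5], and Li, Ding and Sun [6]. Nguyen and Mondelli [8] proved convergence of gradient descent. Each of these deep results assumes a pyramid after the wide layer.

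The known suboptimal minima of wide smooth networks are degenerate [1, 10]. Many arise from the neuron splitting of Fukumizu and Amari [9], recently analyzed further in [11]. Results on teacher–student models [13, 14] concern population losses, where no layer is as wide as the data set.

The closest negative results are those of Li, Ding and Sun [6]. For scalar inputs and one hidden layer with fewer than $N$ neurons and no biases, they construct a suboptimal basin using an activation tailored to the data. The survey [12] asks for a general condition for the existence of such basins. To our knowledge, no suboptimal basin was known in a sigmoid network that has a wide hidden layer and can fit all targets.

Several tools are borrowed. Treating features as free variables is the viewpoint of unconstrained feature models [15]. Tailoring the activation follows [6], and storing countably many shapes in one analytic sigmoid is an idea of Maiorov and Pinkus [16]. We also use difference operators for ridge functions [17], box splines [18], and the poles of $\tanh$, as in Fefferman's work on identifiability [19].

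## III. Main Results

Consider a fully connected network $f$ with widths $n_0,\dots,n_L$, where $L\ge2$. Every layer has biases, and the output layer is linear. Unless stated otherwise, $n_L=1$.

As in [1], the activation $\sigma$ belongs to the class $\mathcal A$ of bounded, analytic, strictly increasing functions whose image has $0$ in its closure. A **sigmoid network** uses $\tanh$ or the logistic function. The two are equivalent under an affine change of parameters.

The data are $N\ge3$ pairs $(x_\alpha,y_\alpha)$ with distinct inputs, and the loss is
$$\mathcal L(\mathbf w)=\sum_\alpha|f(x_\alpha)-y_\alpha|^2 .$$
The inputs are in **general position** if any $\min(N,n_0+1)$ of them are affinely independent.

A hidden layer is **wide** if it has at least $N-1$ neurons. The input layer is wide if the inputs are affinely independent, which in general position means $n_0\ge N-1$.

### A. Minima That Cannot Be Escaped

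**Definition 1.** A **trap** with bottom $c>\inf\mathcal L$ and height $\delta>0$ is a connected component of $\{\mathcal L<c+\delta\}$ on which $\mathcal L$ attains the minimum value $c$.

The minimizers in a trap are local minima at finite parameters. Every path from one of them to a lower loss must climb by at least $\delta$. They therefore do not lie in a non-attracting region in the sense of [1]. A trap is open, so gradient flow stays in it with positive probability under any initialization with an everywhere positive density.

Call a hidden layer $l$ **free** if some earlier layer is wide and all layers between the two have at least $n_l$ neurons.

**Theorem 2.** For every $k\ge3$ there is $n_*(k)$ with the following property. For each $n\ge n_*(k)$ there are $\varepsilon,\delta>0$ and disjoint open intervals $I_1,\dots,I_q\subset(0,1)$, with $q\le2n(k+2)$, such that the following holds.

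Take any sigmoid network whose last two hidden layers have widths $k$ and $n$, the first of them being free. Suppose that all targets lie in $[0,1]$ and that each $I_j$ contains at least $\mu\ge1$ of them. Then $\min\mathcal L=0$, and $\mathcal L$ has a trap with height $\delta$ and bottom at least $\mu\varepsilon^2$.

The intervals and constants do not depend on the inputs, on $N$, or on the layers in front of the bottleneck.

**Corollary 3.** Consider the networks of Theorem 2.

1. If $N\ge2n(k+2)$, a trap exists for a nonempty open set of target vectors.
2. Fix $k$ and $n$. Draw the targets independently from a distribution whose support is a nondegenerate compact interval. There is $c_0>0$ such that, with probability tending to one as $N\to\infty$, every such network has a trap with bottom at least $c_0N$.

The first part is immediate. The second follows by rescaling the targets and applying the law of large numbers.

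For vector outputs, the smallest possible violation of the pyramid condition can already create a trap.

**Theorem 4.** Let $k\ge17$ and $N\ge2(k+2)^2$. Take a sigmoid network with $k$ outputs whose last two hidden layers have widths $k$ and $k+1$, the first of them being free. Then $\min\mathcal L=0$ for all targets, and $\mathcal L$ has a trap for a nonempty open set of targets.

### B. The Architectures Without Traps

An architecture is **wide-pyramidal** if some layer $l<L$ is wide and $n_{l+1}\ge\dots\ge n_L$.

**Theorem 5.**

(a) Let the architecture be wide-pyramidal, with any output dimension. For every $\sigma\in\mathcal A$ and all targets, almost every $\mathbf w$ is the start of a non-increasing path to zero loss. In particular, there are no traps.

(b) There is a single activation $\sigma_*\in\mathcal A$ with the following property. For all inputs in general position and every regression architecture that is not wide-pyramidal, there is a nonempty open set of targets for which $\inf\mathcal L=0$ and $\mathcal L$ has a trap. One can choose $\sigma_*$ and $\sigma_*'$ arbitrarily close to $\tanh$ and $\tanh'$, uniformly on $\mathbb R$.

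Part (a) is essentially the path theorem of [1], with the bias used to save one neuron. Part (b) is its converse.

For a sigmoid network with widths $(d,N,k,n,1)$, the effect of $n$ is thus not monotone. There are no traps for $n\le k$. There are traps for $n_*(k)\le n\le N/(2k+4)$, and again none for $n\ge N-1$. For fixed $k\ge3$, the width beyond which traps disappear for good is of order $N$.

## IV. Notation

Fix a hidden layer $l$ with $k=n_l<n_{l+1}$. Its activations $z_\alpha\in\mathbb R^k$ are the **features**. The later layers form the **head** $h_\theta$, so that $f(x_\alpha)=h_\theta(z_\alpha)$.

An invertible affine change of the features can be absorbed by the head. To remove this symmetry, fix a reference head $\theta^*$. Distinguish $k$ neurons in its first layer whose incoming weight vectors are linearly independent. Let $\Theta$ be the affine space of heads in which these neurons have the same incoming weights and biases as in $\theta^*$.

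We use Steinitz's theorem in the following form [20]. If a family of linear functionals on $\mathbb R^d$ has a negative member at every nonzero point, then so does a subfamily of at most $2d$ functionals.

## V. Construction of Traps

### A. Reduction to the Head

**Lemma 6.** Let $\sigma\in\mathcal A$.

(a) For almost every $\mathbf w$, the activation patterns of the $N$ samples in a wide layer are affinely independent.

(b) If layer $l$ is free, there is an open cube in $\mathbb R^k$ in which the $N$ features can be prescribed arbitrarily.

*Proof.* (a) For the input layer this is the definition. Otherwise, pass a linear functional that separates the inputs through one neuron of each earlier layer. This gives $N$ distinct numbers. Sharp thresholds between consecutive numbers give $N-1$ vectors that span $\mathbb R^N$ together with the constant vector. Hence a determinant that is analytic in $\mathbf w$ is not identically zero.

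(b) By (a), the pre-activations after the wide layer can be prescribed arbitrarily. Pass $k$ of them to layer $l$ along separate chains of unit weights. Each feature coordinate is then a continuous, strictly increasing function of one free number. ∎

Consequently, if the range of some head has nonempty interior, rescaling the output layer lets the network fit any targets exactly.

**Lemma 7.** Let layer $l$ be free and $\inf\mathcal L=0$. Let $S$ be a set of samples, let $\mathcal K\subset\Theta\times(\mathbb R^k)^S$ be compact, and put $\mathcal L_S=\sum_{\alpha\in S}|h_\theta(z_\alpha)-y_\alpha|^2$. Assume:

1. at every point of $\mathcal K$, the $z_\alpha$ affinely span $\mathbb R^k$;
2. $c=\min_{\mathcal K}\mathcal L_S>0$, and $\mathcal L_S\ge c+\delta$ on $\partial\mathcal K$;
3. at some minimizer, every $y_\alpha$ with $\alpha\notin S$ lies in the range of $h_\theta$.

Then $\mathcal L$ has a trap with bottom $c$ and height $\delta$.

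*Proof.* Define an affine map $T_{\mathbf w}$ of $\mathbb R^k$ by requiring that the distinguished neurons of $\theta^*$ have the same pre-activations at $T_{\mathbf w}z$ as those of $\mathbf w$ have at $z$. If $T_{\mathbf w}$ is invertible, the head of $\mathbf w$ is $h_\theta\circ T_{\mathbf w}$, where $\theta\in\Theta$ depends continuously on $\mathbf w$. Put $\Pi(\mathbf w)=(\theta,(T_{\mathbf w}z_\alpha)_{\alpha\in S})$ and
$$\Omega=\{\mathbf w:\ T_{\mathbf w}\text{ invertible},\ \Pi(\mathbf w)\in\mathcal K,\ \mathcal L(\mathbf w)<c+\delta\}.$$

On $\Omega$ we have $\mathcal L\ge\mathcal L_S\circ\Pi\ge c$ and $\Pi\notin\partial\mathcal K$. So $\Omega$ is open. At a limit point of $\Omega$, the points $T_{\mathbf w}z_\alpha$ still span, by assumption 1 and compactness. Hence $T_{\mathbf w}$ is still invertible, and $\Omega$ is closed in $\{\mathcal L<c+\delta\}$.

It remains to find a point of $\Omega$ with loss $c$. Take the minimizer from assumption 3 and give the other samples features with zero error. Shrink all features affinely into the cube of Lemma 6 and compensate in the head. ∎

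### B. Pinned Heads

For the rest of this section, $\sigma=\tanh$. Consider scalar heads with one hidden layer of width $n>k$.

A **site** is a nondegenerate local extremum of $h_{\theta^*}$ that is not a global extremum. Its sign $s$ is $+1$ at a maximum and $-1$ at a minimum. Differentiating $h_\theta$ at $\theta^*$ in a direction of $\Theta$ gives a **tangent function** $\tau(z)$. The head is **pinned** if for every nonzero direction there is a site $z$ with $s\,\tau(z)<0$. In words, every change lowers some maximum or raises some minimum.

**Proposition 8.** For every $k\ge3$ and all sufficiently large $n$, there is a pinned head of width $n$.

The local part of the proof is in Section V-C. The global part is in the Appendix.

*Proof of Theorem 2.* Take a pinned head. By Steinitz's theorem, it is pinned by sites $z_1,\dots,z_q$ with $q\le2\dim\Theta\le2n(k+2)$.

These sites affinely span $\mathbb R^k$. Otherwise, we could add an affine function vanishing on all of them to the pre-activation of an undistinguished neuron, and the resulting tangent function would vanish at every $z_j$.

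The values at the sites are interior to the range of the head. Rescale the output so that they lie in $(0,1)$ and the range contains a neighborhood of $[0,1]$.

Choose small closed balls $B_j$ around the sites. Let $M_j(\theta)$ be the maximum of $h_\theta$ on $B_j$ if $s_j=1$, and the minimum if $s_j=-1$. Put $M_j^*=M_j(\theta^*)$. By nondegeneracy, $M_j$ is smooth near $\theta^*$, with directional derivative $\tau(z_j)$ there.

Hence there are $\gamma,\kappa,\rho>0$ such that, whenever $|\theta-\theta^*|\le\rho$:

- some $j$ satisfies $s_j(M_j(\theta)-M_j^*)\le-\gamma|\theta-\theta^*|$;
- every $j$ satisfies $s_j(M_j^*-h_\theta)\ge\kappa$ on $\partial B_j$, and $|h_\theta(z_j)-M_j^*|\le\kappa/4$;
- the range of $h_\theta$ contains $[0,1]$.

Take $\varepsilon>0$ small, with $8\varepsilon\le\kappa$ and $8q\varepsilon^2\le\gamma^2\rho^2$. Choose disjoint open intervals $I_j\subset(0,1)$ inside $M_j^*+s_j(\varepsilon,2\varepsilon)$. Let $S$ consist of $\mu$ samples with targets in each $I_j$. Define $\mathcal K$ by requiring $|\theta-\theta^*|\le\rho$ and confining the features of these samples to the corresponding $B_j$.

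The first property gives
$$\mathcal L_S\ge\mu(\varepsilon+\gamma|\theta-\theta^*|)^2\quad\text{on }\mathcal K .$$
At the center of $\mathcal K$ we have $\mathcal L_S\le4q\mu\varepsilon^2$. So $c=\min_{\mathcal K}\mathcal L_S$ lies between $\mu\varepsilon^2$ and $4q\mu\varepsilon^2$.

If $|\theta-\theta^*|=\rho$, then $\mathcal L_S\ge c+\gamma^2\rho^2/2$. If a feature lies on $\partial B_j$, its error is at least $\kappa$, and moving it to $z_j$ reduces the error to at most $\kappa/2$. In that case $\mathcal L_S\ge c+3\kappa^2/4$. Lemma 7 completes the proof. ∎

### C. Flat Points and Additive Relations

Pinning will come from points that are limits of both maxima and minima. A tangent function with the favorable sign at all extrema must vanish at such points. The next lemma makes this condition usable.

**Lemma 9.** Let $\Psi(u)=\sum_j\Psi_j(u_j)$, where the $\Psi_j$ are analytic with values in $\mathbb R^d$. Suppose the indices split into three groups, in each of which the vectors $\Psi_j'(u_j^0)$ span $\mathbb R^d$. Let the $\tau_j$ be analytic, and suppose $\sum_j\tau_j(u_j)$ is constant on $\{\Psi=\Psi(u^0)\}$ near $u^0$. Then there is a linear functional $\lambda$ such that every $\tau_j-\lambda\circ\Psi_j$ is constant.

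*Proof.* At each point of the level set there is a Lagrange multiplier with $\tau_j'(u_j)=\lambda(u)\Psi_j'(u_j)$ for all $j$. The equations of the first group determine $\lambda$ from the coordinates of that group alone. The same holds for the second group.

The coordinates of any two groups vary independently on the level set, because the third group can compensate. Thus $\lambda$ is constant near $u^0$, and each $u_j$ ranges over an interval. Integration gives the claim. ∎

Fix $k\ge3$. Choose $w_1,\dots,w_m\in\mathbb Z^k$, any three of them linearly independent, forming three groups. Require that no group lies in the zero set of a nonzero polynomial of degree at most three. Such vectors can be chosen one at a time outside proper algebraic sets.

Next choose nonzero numbers $v_j$ with
$$\sum_jv_jw_j=0,\qquad\sum_jv_jw_jw_j^\top=0,\qquad\sum_jv_jw_j^{\otimes3}\ne0 .$$
A generic solution of the two equations works, since each group alone can produce arbitrary values of the three sums.

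For a vector of offsets $u\in\mathbb R^m$, put
$$H_u(\zeta)=\sum_jv_j\sigma(u_j+\langle w_j,\zeta\rangle),\qquad\mathcal C=\{u:\nabla H_u(0)=0\}.$$

Let $\mathcal F$ be the space of tuples $\tau=(\tau_1,\dots,\tau_m)$ whose entries lie in the span of
$$t^a,\quad t^a\sigma(t),\quad t^a\sigma'(t),\qquad0\le a\le D:=2mk .$$
These functions are linearly independent, because $\sigma$ has infinitely many simple poles. Write $\tau(u)=\sum_j\tau_j(u_j)$.

Let $\mathcal F_0$ be the subspace of tuples $\tau_j=c_j+v_j\langle w_j,\xi\rangle\sigma'$ with $\xi\in\mathbb R^k$ and $\sum_jc_j=0$. Its elements vanish on $\mathcal C$.

**Lemma 10.** There are finitely many points $u^p\in\mathcal C$, signs $s_p$, compact neighborhoods $U_p$ of $u^p$ in $\mathcal C\cap(0,2)^m$, and a constant $C$ with the following properties.

(a) For $u\in U_p$, the matrix $s_p\nabla^2H_u(0)$ is negative definite. Moreover, $H_u$ takes values above and below $H_u(0)$ in the unit ball.

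(b) For every choice of $\tilde u^p\in U_p$ and every $\tau\in\mathcal F$,
$$\operatorname{dist}(\tau,\mathcal F_0)\le C\max_p\big(-s_p\tau(\tilde u^p)\big).$$

*Proof.* Let $\Psi(u)=(\nabla H_u(0),\nabla^2H_u(0))$ and $u^0=(1,\dots,1)$. Then $\Psi(u^0)=0$. Since $\sigma''(1)$ and $\sigma'''(1)$ are nonzero, $\Psi$ satisfies the hypothesis of Lemma 9.

The cubic term of $H_{u^0}$ is nonzero. So the second assertion of (a) holds on a neighborhood of $u^0$, and we work inside that neighborhood.

Suppose $\tau\in\mathcal F$ is nonnegative at all points of $\mathcal C$ with negative definite Hessian, and nonpositive at all those with positive definite Hessian. As $\Psi$ is a submersion, each point of $\{\Psi=0\}$ is a limit of points of both kinds. Hence $\tau$ vanishes on this set. By Lemma 9,
$$\tau_j=c_j+v_j\langle w_j,\xi\rangle\sigma'+v_j\langle w_j,Qw_j\rangle\sigma''$$
for some $\xi$ and $Q$.

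The function $\sigma''$ has triple poles, whereas $\tau_j$ has at most double poles. So the last coefficient vanishes. Evaluation at $u^0$ gives $\sum_jc_j=0$, and therefore $\tau\in\mathcal F_0$.

Thus every nonzero class in $\mathcal F/\mathcal F_0$ has the wrong sign at some point of $\mathcal C$ with definite Hessian. By compactness of the unit sphere, finitely many points suffice, with a uniform margin. The margin persists on small neighborhoods of these points. ∎

### D. One Additional Neuron

With vector outputs, local extrema are replaced by folds. These come in continuous families, which makes a small construction possible.

*Proof of Theorem 4.* Put $n=k+1$, $\varphi=\cosh^2=1/\sigma'$ and $e=(1,2,\dots,n)$. Choose nonzero $a_i$ with $\sum a_ie_i=\sum a_ie_i^2=0$, and define
$$G_0=\sum_ia_i(u_i-1),\qquad G_1=\sum_ia_ie_i\varphi(u_i),\qquad G_2=\sum_ia_ie_i^2(\varphi\varphi')(u_i).$$
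In the coordinates $t_i=\sigma(u_i)$, the functions $G_1$ and $G_2$ are the first two derivatives of $G_0$ in the direction $e$. All three vanish at $u^0=(1,\dots,1)$. By Vandermonde's determinant, any three columns of their Jacobian at $u^0$ are independent.

The reference head has pre-activations $u_i=z_i$ for $i\le k$, with $u_n$ determined by $G_0=0$. Its output is $Vt$, where $\ker V=\mathbb Re$. It is a local diffeomorphism wherever $G_1\ne0$, so $\min\mathcal L=0$ for all targets.

Nearby heads in $\Theta$ are described by a constraint $G_0+\beta=0$ and an output $V(t+Mt+d)$. Here $\beta$ is affine in $u_1,\dots,u_k$, and $t\mapsto Mt+d$ is taken modulo affine maps into $\mathbb Re$. Thus $\dim\Theta\le(k+2)^2$.

*Folds.* Call $z$ a fold of sign $s$ if $G_1=0$ and $sG_2>0$ there. For $(y,\theta)$ near $(h_{\theta^*}(z),\theta^*)$, the preimage of $y$ under the output layer is a line in $t$-space. Near the fold, $s(G_0+\beta)$ is strictly convex along this line and has a nondegenerate minimum. Denote the minimum value by $\Phi(y,\theta)$.

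The function $\Phi$ is smooth, vanishes at the reference point, and has $\nabla_y\Phi\neq0$ there. On a small closed ball $B$ around $z$,
$$\Phi(h_\theta(z'),\theta)\le0,\tag{1}$$
and $h_{\theta^*}(z')=h_{\theta^*}(z)$ holds only for $z'=z$. The derivative of $\Phi$ in the direction $(\beta,M,d)$ is $s\tau(u)$, where
$$\tau(u)=\beta(u)-\sum_i\varphi_i\,(Mt+d)_i,\qquad\varphi_i=a_i\varphi(u_i).$$

*Every nonzero direction has $s\tau>0$ at some fold.* Suppose not. Near $u^0$, each point of $\{G_0=G_1=G_2=0\}$ is a limit of folds of both signs, so $\tau$ vanishes on this set.

Take disjoint sets $I,J$ of nine indices each. Let $u_I$ vary while keeping its three partial sums in $G_0,G_1,G_2$ fixed. Let $u_J$ vary independently in the same way. The functions $1,u,\sigma,\varphi,\varphi\sigma,\varphi\varphi'$ are linearly independent. By Lemma 9, the only linear relation modulo constants among the functions $\varphi_i,t_i$ with $i\in I$ is therefore $\sum_{i\in I}e_i\varphi_i=\text{const}$. The same holds for $J$.

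The mixed part of $\tau$ is, up to sign,
$$\sum_{i\in I,\,j\in J}\big(M_{ij}\,\varphi_i\otimes t_j+M_{ji}\,t_i\otimes\varphi_j\big).$$
It vanishes modulo constants in each factor. Comparing coefficients of $t_j$ shows that $M_{ij}/e_i$ does not depend on $i\in I$.

Since $n\ge18$ and $I,J$ are arbitrary, subtracting a map into $\mathbb Re$ makes $M$ diagonal. Now $\tau$ is additive. Lemma 9 gives $M=0$ and $d\in\mathbb Re$, and it shows that $\beta$ is a multiple of $G_0$. As $\beta$ does not involve $u_n$, it is zero. So the direction is zero, a contradiction.

*The trap.* By Steinitz's theorem, at most $2(k+2)^2$ folds $z_j$ suffice. They affinely span $\mathbb R^k$, because no nonzero $\beta$ can vanish on all of them. Hence there are $\gamma,\rho>0$ such that, for $y_j$ near $h_{\theta^*}(z_j)$ and $|\theta-\theta^*|\le\rho$, some $j$ satisfies
$$\Phi_j(y_j,\theta)\ge\Phi_j(y_j,\theta^*)+\gamma|\theta-\theta^*|.$$

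Assign one sample to each fold, with its target in the open set $\{\Phi_j(\cdot,\theta^*)>0\}$. Let $\mathcal K$ be the product of the ball $|\theta-\theta^*|\le\rho$ and the balls $B_j$. By (1) and the Lipschitz continuity of $\Phi_j$, the loss $\mathcal L_S$ is positive on $\mathcal K$. It is also bounded below by a positive constant where $|\theta-\theta^*|=\rho$. For small $\rho$, the same is true where a feature lies on $\partial B_j$.

At the center of $\mathcal K$, the loss tends to zero as $y_j\to h_{\theta^*}(z_j)$. Choose the remaining targets near the image of a regular point, so that they stay in the range of $h_\theta$. Lemma 7 applies. ∎

### E. A Discussion of Limitations

The width $n_*(k)$ in Theorem 2 is not explicit and is very large in our proof. The constants $\varepsilon$ and $\delta$ are small. We do not estimate how often training from a standard initialization enters a trap.

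The exact converse in Theorem 5 uses a constructed activation. For $\tanh$ itself, Theorems 2 and 4 show that the pyramid condition cannot be dropped, but they do not classify all architectures.

Some property of the activation is needed in Proposition 8. For the Gaussian distribution function, $\sigma''(t)=-t\sigma'(t)$, so $-\Delta h$ is a derivative of $h$ with respect to its parameters. It is positive at all nondegenerate maxima and negative at all nondegenerate minima. No head with one hidden layer is pinned in that case.

## VI. Proving the Characterization of Architectures

*Proof of Theorem 5(a).* We follow [1]. For almost every $\mathbf w$, Lemma 6(a) holds in the wide layer $l$, and the weight matrices of layers $l+2,\dots,L$ have full row rank. Every continuous path of pre-activations in layer $l+1$ that starts at the current values is then realized by a path of parameters.

This property passes from each layer to the next. Let the current activations be $a$. Let the next layer have weights $W$, with right inverse $W^+$, and bias $b$. For a desired path $u(t)$ of its pre-activations, put $\tilde a(t)=a+W^+(u(t)-u(0))$.

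Let $o$ have all entries equal to $\sigma(0)$. Choose a continuous $\lambda(t)\ge1$ with $\lambda(0)=1$ such that $o+(\tilde a(t)-o)/\lambda(t)$ has its entries in the image of $\sigma$. These activations, with weights $\lambda W$ and bias $b+(1-\lambda)Wo$, produce $u(t)$.

By induction, the outputs can be moved along a straight line to the targets. ∎

**Lemma 11.** There is $\sigma_*\in\mathcal A$, as close to $\tanh$ as required in Theorem 5, with the following property. Every smooth $\varphi$ with $\varphi'>0$ is, on any compact interval, a uniform limit of functions $A\circ\sigma_*\circ B$ with $A,B$ affine and increasing.

*Proof.* List the rational polynomials as $p_1,p_2,\dots$, each infinitely often. Choose a continuous $g_0\le\log\tanh'$ that equals $\log\tanh'$ on a large interval $[-T,T]$. Require also that $g_0(t)=p_i(t-t_i)-c_i$ on $[t_i,t_i+1]$, where $t_i=T+2i$ and the constants $c_i$ are large enough.

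Carleman's theorem [21] approximates any continuous function on $\mathbb R$ by an analytic one, within any positive continuous error. It gives an analytic $g$ with $|g-g_0|\le\epsilon/(1+t^2)$. Put $\sigma_*(t)=\int_0^te^{g}$.

After rescaling the interval to $[0,1]$, the polynomials $p_i$ approximate $\log\varphi'$. This gives the approximation property. Closeness to $\tanh$ follows for large $T$ and small $\epsilon$. ∎

*Proof of Theorem 5(b).* There are two cases.

- **Case A: no layer is wide.** Take the whole network as the head, with fixed features $z_\alpha=x_\alpha$ and $k=n_0$.
- **Case B: some layer is wide.** After the last wide layer, let $l$ be the first index with $n_l<n_{l+1}$. Then layer $l$ is free. Put $k=n_l$ and choose features $z_\alpha\in\mathbb R^k$ in general position.

In both cases, $k$ and all widths in the head are at most $N-2$. By general position, there is $r\in\mathbb R^N$ with no zero entry such that $\sum r_\alpha=0$ and $\sum r_\alpha z_\alpha=0$. Let $E=r^\perp$, which has dimension $N-1$.

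*Weights.* Set all weights after the first layer of the head to $1$. In Case A, give all neurons of the first layer the same weight vector $e$, chosen to separate the inputs. In Case B, choose weight vectors $w_i$ that span $\mathbb R^k$, sum to zero, and each separate the features. This is possible because there are more than $k$ of them.

*Activations.* Proceed through the head layer by layer. The vector $u_i\in\mathbb R^N$ of pre-activations of a neuron lies in $E$ and has distinct entries. Choose the biases so that the values of different neurons occupy well-separated intervals.

Prescribe activation vectors $a_i\in E$ so close to $u_i$ that the assignment $u_{i\alpha}\mapsto a_{i\alpha}$ is strictly increasing. Choose them generically. Then the $a_i$ of a layer and the constant vector are linearly independent, and $\sum_ia_i$ has distinct entries. This allows the construction to continue.

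For any $M>0$ there is a smooth $\varphi$ with $\varphi'>0$ and
$$\varphi(u_{i\alpha})=a_{i\alpha},\qquad\varphi'(u_{i\alpha})=1,\qquad\varphi''(u_{i\alpha})=-M\operatorname{sign}r_\alpha .$$
Use $\varphi$ as the activation of the head, and set $y=f+r$, where $f$ is the vector of outputs. In Case A, $f_\alpha$ increases strictly with $\langle e,x_\alpha\rangle$. Scale $r$ down so that $y_\alpha$ does too.

*A nondegenerate minimum.* The variables are all parameters in Case A. In Case B they are $\theta\in\Theta$ and the features.

The derivative of the output with respect to the activation of neuron $i$ is a number $\gamma_i>0$ that does not depend on the sample. The derivatives of $f$ with respect to weights and biases therefore lie in $E$. In Case B, the derivatives with respect to the features vanish, because $\sum_i w_i=0$. So we are at a critical point.

The Hessian of the loss there is
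$$Q_0+2M\sum_{i,\alpha}\gamma_i|r_\alpha|\,\dot u_{i\alpha}^2,$$
where $\dot u$ is the first variation of the hidden pre-activations. Neither $\dot u$ nor the quadratic form $Q_0$ depends on $M$.

Suppose $\dot u=0$. In Case B, the distinguished neurons force the features to have zero variation. Affine independence then forces the same for the parameters of each hidden layer in turn. Only the output layer varies, and $Q_0$ is positive definite on those directions. Hence the Hessian is positive definite for large $M$.

*Transfer to $\sigma_*$.* On a small closed ball around this point, the minimum of the loss is positive and strictly below the minimum on the boundary. This persists under small changes of $y$ and uniformly small changes of $\varphi$. By Lemma 11, we may replace $\varphi$ by $A\circ\sigma_*\circ B$ and absorb $A$ and $B$ into the parameters.

In Case B, Lemma 6 gives $\min\mathcal L=0$, and Lemma 7 gives a trap.

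In Case A, it remains to show that $\inf\mathcal L=0$. There is a smooth $\psi$ with $\psi'>0$ and $\psi(\langle e,x_\alpha\rangle)=y_\alpha$. By Lemma 11, one neuron in the first layer can approximate $\psi$, and one neuron in each later layer can approximate the identity. ∎

## VII. Conclusion

A layer as wide as the data set does not by itself remove suboptimal basins from a deep sigmoid network. A later bottleneck followed by an expansion can create them for typical targets, with a barrier that no earlier width or depth reduces. Over the class $\mathcal A$, the regression architectures without such basins are exactly those with a wide layer followed by a pyramid. A guarantee for any other architecture must use further properties of the activation, the data, the initialization or the algorithm.

## Appendix: Proof of Proposition 8

We place the neurons along $m$ families of parallel hyperplanes. The spacings are chosen so that the local models of Lemma 10 occur periodically. All constants below are independent of $n$.

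### A. The Lattice and the Head

Choose an integer $\nu\ge1$ such that, for all $i\ne j$, some $b\in\mathbb Z^k$ has $\langle w_i,b\rangle=0$ and $\langle w_j,b\rangle=\nu$. Fix a small $\eta>0$, specified below, and put $\Lambda=n^{1/(2m)}$.

By Bertrand's postulate, there are distinct primes $P_j$ with $\Lambda\le\Lambda_j:=\eta P_j=O(\Lambda)$. Their product $P$ is $O(\sqrt n)$. Define
$$\Gamma=\{z\in\eta\mathbb Z^k:\langle w_j,z\rangle\in\Lambda_j\mathbb Z\text{ for all }j\},\qquad\Gamma_j=\Gamma\cap w_j^\perp .$$
Since $\eta P\mathbb Z^k\subset\Gamma\subset\eta\mathbb Z^k$, Hermite normal form gives bases of $\Gamma$ and $\Gamma_j$ consisting of vectors of length $O(P)$.

For each index set $J$ with $|J|\le2$, fix $e_J\in\mathbb Z^k$ orthogonal to the $w_j$ with $j\in J$ and to no other $w_i$. This is where $k\ge3$ is used. For large $n$, the Chinese remainder theorem gives:

($\ast$) As $t$ runs through $0,\dots,P-1$, the tuple $(t\langle w_i,e_J\rangle\bmod P_i)_{i\notin J}$ takes every possible value.

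In particular, for $i\ne j$, a suitable vector $a_{ji}=\eta(P_jb+te_{\{i,j\}})$ satisfies
$$a_{ji}\in\Gamma,\qquad|a_{ji}|=O(P),\qquad\langle w_i,a_{ji}\rangle=0,\qquad\langle w_j,a_{ji}\rangle=\nu\Lambda_j.\tag{2}$$

Choose $\kappa\in(0,1/4]$ with $|\langle w_i,w_j\rangle|\le(1-4\kappa)|w_i||w_j|$ for $i\ne j$. Put $o_{j\ell}=\ell\Lambda_jw_j/|w_j|^2$.

Choose $R\asymp n\Lambda$ and intervals of integers $Z_j$, of total size $n$, such that $Z_j$ contains all $\ell$ with $|o_{j\ell}|\le R$ and only $\ell$ with $|o_{j\ell}|\le(1+\kappa)R$. The head is
$$h(z)=\sum_{j=1}^m\sum_{\ell\in Z_j}v_j\,\sigma(\langle w_j,z\rangle-\ell\Lambda_j).$$
Its distinguished neurons are $(j,0)$ for $k$ indices $j$ with independent $w_j$.

### B. Crossings

A **crossing of type $p$** is a point $z$ with
$$\langle w_j,z\rangle=\ell_j\Lambda_j+u_j,\qquad\ell_j\in Z_j\ \text{ for all }j,\qquad u\in U_p .$$
Translation by $\Gamma$ preserves the offsets $u$. For each $p$, the following crossings exist.

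- **(C1)** A crossing $z_p$ with $|z_p|=O(P)$ and all $\ell_j\in\nu\mathbb Z$.
- **(C2)** For each neuron $(j,\ell)$, a crossing within $O(P)$ of $o_{j\ell}$, with $\ell_j=\ell$ and $\ell_i\in\nu\mathbb Z$ for $i\ne j$.

For (C1), apply ($\ast$) to the points $\nu\eta te_\emptyset$. For (C2), apply it to the points $o_{j\ell}+u_j^pw_j/|w_j|^2+\nu\eta te_{\{j\}}$. In both cases we obtain the required indices, with offsets within $O(\eta)$ of $u^p$.

The critical point of $H_{u^p}$ at $0$ is nondegenerate. A further displacement of size $O(\eta)$ therefore moves the offsets into $\mathcal C$. Fix $\eta$ so small that they land in $U_p$.

Points within $O(P)$ of $o_{j\ell}$ satisfy
$$|o_{i\ell_i}|\le(1-3\kappa)R+O(P)\qquad(i\ne j).\tag{3}$$
So all the required neurons are present.

A tangent function has the form
$$\tau(z)=A_0+\sum_{j,\ell}\big[A_{j\ell}\,\sigma(\langle w_j,z\rangle-\ell\Lambda_j)+B_{j\ell}(z)\,\sigma'(\langle w_j,z\rangle-\ell\Lambda_j)\big].$$
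The $B_{j\ell}$ are affine and vanish identically for the distinguished neurons.

Suppose the head is not pinned. Then some $\tau$ satisfies $s\tau\ge0$ at all sites and has largest coefficient $1$ in absolute value.

Call a quantity **negligible** if it is $O(n^Ce^{-\Lambda})$ for a constant $C$. Write $\approx$ and $\gtrsim$ for relations that hold up to negligible errors. We show that all coefficients of $\tau$ are negligible, which is a contradiction for large $n$.

At a crossing, all neurons other than the $(j,\ell_j)$ have pre-activations of size at least $\Lambda-O(1)$. So $h(z+\zeta)$ equals a constant plus $H_u(\zeta)$, up to a negligible error in $C^2$ on the unit ball. By Lemma 10(a), there is a site of sign $s_p$ at negligible distance. Therefore
$$s_p\sum_jF_j(z)\gtrsim0,\qquad F_j(z)=K_{j\ell_j}+A_{j\ell_j}\sigma(u_j)+B_{j\ell_j}(z)\sigma'(u_j),\tag{4}$$
where
$$K_{j\ell}=\frac{A_0}m+\sum_{\ell'<\ell}A_{j\ell'}-\sum_{\ell'>\ell}A_{j\ell'} .$$

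**Lemma 12.** Fix a neuron $(j,\ell)$, numbers $K,A$, and an affine function $B$. For each $p$, take a crossing of type $p$ with $\ell_j=\ell$. Suppose that
$$s_p\big(K+A\sigma(u_j)+B(z)\sigma'(u_j)\big)\gtrsim0$$
at all its translates by $\nu\Gamma_j$ within $C_1P$ of $o_{j\ell}$, where $C_1$ is a sufficiently large constant. Then $K$, $A$ and the coefficients of $B$ are negligible.

*Proof.* The inequality extends to the convex hull of the translates. This hull contains $o_{j\ell}+x+u_jw_j/|w_j|^2$ for all $x\perp w_j$ with $|x|\le1$. Apply Lemma 10(b) to the tuple whose only nonzero entry is
$$\tau_j(t)=K+A\sigma(t)+B\big(o_{j\ell}+x+tw_j/|w_j|^2\big)\sigma'(t).$$
Tuples supported on the $j$-th entry meet $\mathcal F_0$ only in $0$, because the other $w_i$ span $\mathbb R^k$. Hence the coefficients of $\tau_j$ are negligible for every such $x$. ∎

### C. Vanishing of the Coefficients

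Let $\tilde u^p$ be the offsets of $z_p$, and put $F=\sum_jF_j$.

**Step 1: $F(z)\approx0$ for $z\in z_p+\Gamma$ with $|z|\le(1-\kappa)R$.**

Let the vectors $g_i$ list a short basis of $\Gamma$ twice and a short basis of each $\Gamma_j$ twice. There are at most $D$ of them. Let $W$ be the density of $\gamma+\sum_it_ig_i$, where $\gamma\in\Gamma$ and the $t_i$ are independent and uniform on $[0,1]$. This box spline is continuous, and its support has diameter $O(P)$. It has two further properties, for any affine function $B$.

First, the sum of $WB$ over a coset of $\Gamma$ or of $\Gamma_j$ equals its integral over the affine hull of that coset, divided by the covolume. Indeed, each doubled basis vector contributes convolution with a hat function. The zeroth and first moments of the hat function, summed over any translate of $\mathbb Z$, equal the corresponding integrals.

Second, the integral of $WB$ over $\{\langle w_j,z\rangle=\ell\Lambda_j+t\}$ is a polynomial of degree at most $D$ in $t\in(0,\Lambda_j)$. Indeed, the image of $WB\,dz$ under $\langle w_j,\cdot\rangle$ is a sum of convolutions of at most $D$ measures. Each factor is a point mass in $\Lambda_j\mathbb Z$ or has a density on an interval with endpoints in $\Lambda_j\mathbb Z$. At most one of these densities is linear, and the others are constant.

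By (C1) and (2), the set of indices $\ell_j$ occurring on $z_p+\Gamma$ does not depend on $p$. The points with a given index form a coset of $\Gamma_j$. Suppose the support of $W$ lies in $|z|\le(1-\kappa/2)R$. Summing each $F_j$ over these cosets, we obtain a single $\bar\tau\in\mathcal F$ with
$$\sum_{z\in z_p+\Gamma}W(z)F(z)=\bar\tau(\tilde u^p)\quad\text{for all }p .$$

By (4) and Lemma 10(b), $\bar\tau$ is at negligible distance from $\mathcal F_0$. So each of these sums is negligible. Its terms all have the same sign up to negligible errors, and hence each term is negligible.

For a given $z$, the values $W(z)$ over all $\gamma\in\Gamma$ sum to $1/\operatorname{covol}\Gamma$, and only $O(P^k)$ of them are nonzero. Some $\gamma$ therefore gives $W(z)\ge n^{-C}$. This proves Step 1.

Call a neuron $(j,\ell)$ **inner** if $\ell\in\nu\mathbb Z$ and $|o_{j\ell}|\le(1-2\kappa)R$.

**Step 2: on inner neurons, $K_{j\ell}$, $A_{j\ell}$ and the coefficients of $B_{j\ell}$ agree, up to negligible errors, with polynomials in $\ell$ of degree at most $2m-2$.**

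Fix $j$. Let $\mathcal D=\prod_{i\ne j}\Delta_{a_{ji}}^2$, where $\Delta_aF(z)=F(z+a)-F(z)$. Along $a_{ji}$ the index $\ell_i$ is constant, so $F_i$ is affine in that direction. Thus $\mathcal DF_i=0$ for $i\ne j$. Step 1 gives $\mathcal DF_j\approx0$ on $z_p+\Gamma$ within $O(P)$ of any inner $o_{j\ell}$.

Write $B_{j\ell}(z)=b_\ell+\langle d_\ell,z\rangle$, and let $\Delta$ be the difference in $\ell$ with step $\nu$. Each $\Delta_{a_{ji}}$ preserves the form of $F_j$ and acts on its coefficients by
$$(K,A,b,d)_\ell\longmapsto\big(\Delta K_\ell,\ \Delta A_\ell,\ \Delta b_\ell+\langle a_{ji},d_{\ell+\nu}\rangle,\ \Delta d_\ell\big).$$

By (2), every $\ell\in\nu\mathbb Z$ occurs as an index on each $z_p+\Gamma$. Lemma 12 therefore applies to $\mathcal DF_j$. It shows that $\Delta^{2m-2}K$, $\Delta^{2m-2}A$ and $\Delta^{2m-2}d$ are negligible, and that
$$\Delta^{2m-2}b_\ell+2\sum_{i\ne j}\langle a_{ji},\Delta^{2m-3}d_{\ell+\nu}\rangle\approx0 .$$
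One more difference gives $\Delta^{2m-1}b\approx0$. Newton's interpolation formula, on a range of at most $n$ indices, proves Step 2.

Denote the resulting polynomials, as functions of $\ell\Lambda_j$, by $\hat K_j(\cdot)$, $\hat A_j(\cdot)$ and $\hat B_j(\cdot,z)$.

**Step 3: on inner neurons, $A_{j\ell}\approx0$, $B_{j\ell}\approx0$ and $K_{j\ell}\approx c_j$, where $\sum_jc_j=0$.**

For $z\in\mathbb R^k$, define $\tau^z\in\mathcal F$ by
$$\tau^z_j(t)=\hat K_j(\langle w_j,z\rangle-t)+\hat A_j(\langle w_j,z\rangle-t)\,\sigma(t)+\hat B_j(\langle w_j,z\rangle-t,z)\,\sigma'(t).$$
For each $p$, the map $z\mapsto\tau^z(\tilde u^p)$ is a polynomial of degree less than $2m$. All points of the grid $z_p+\nu\eta P\{0,\dots,2m\}^k$ are crossings of inner neurons. By Steps 1 and 2, the polynomial is negligible on this grid. Lagrange interpolation shows that it is negligible for $|z|\le1$.

By Lemma 10(b), $\tau^z$ is at negligible distance from $\mathcal F_0$ for $|z|\le1$. Comparing coefficients in $t$ gives
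$$\hat A_j\approx0,\qquad\hat K_j\approx c_j,\qquad\hat B_j(\cdot,z)\approx v_j\langle w_j,\xi(z)\rangle,$$
with $\sum_jc_j=0$. The distinguished neurons have $B_{j0}=0$, which forces $\xi(z)\approx0$. This proves Step 3.

**Step 4: all coefficients are negligible.**

Take any neuron $(j,\ell)$. Consider the crossings (C2) and their translates by $\nu\Gamma_j$ within $C_1P$ of $o_{j\ell}$. By (3), the neurons $(i,\ell_i)$ with $i\ne j$ are inner at these points. Hence (4) reduces to
$$s_p\big(K_{j\ell}-c_j+A_{j\ell}\sigma(u_j)+B_{j\ell}(z)\sigma'(u_j)\big)\gtrsim0 .$$

Lemma 12 shows that $A_{j\ell}$ and the coefficients of $B_{j\ell}$ are negligible. Since this holds for every neuron, $c_j\approx K_{j0}\approx A_0/m$. As $\sum_jc_j=0$, the coefficient $A_0$ is negligible too. This contradicts the normalization of $\tau$. ∎
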